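# dsROC: Designed Chart Review for Semi-Supervised ROC Analysis and the Exact Cost of Estimating the Whole Curve

Claude

*Autonomous unpublished manuscript*

**Keywords:** Electronic Health Records; Phenotyping; Semi-supervised; ROC Analysis; Optimal Design

## ABSTRACT

**Objective:** The ssROC theorem of Gao et al. gives the limiting variance of a semi-supervised receiver operating characteristic (ROC) curve when charts are reviewed at random. We determine how precisely the whole curve can be estimated when the charts may be chosen.

**Materials and methods:** Our procedure, dsROC, uses a small pilot to allocate the remaining labels across score strata and then imputes the missing labels. We compare it with all sequential review procedures based on the score.

**Results:** We characterize the attainable variance curves. dsROC can match ssROC at every operating point of a given range, and it improves on all of them at once whenever the calibration curve is strictly monotone. Where sensitivity and specificity lie in $[\varepsilon,1-\varepsilon]$, a single review has at most $\kappa(\varepsilon)$ times the variance of a review optimized for any one point. The constant $\kappa(\varepsilon)=\log(1/\varepsilon)-0.81\ldots+o(1)$ is explicit and cannot be reduced. An integral test describes the guarantees that are possible over the entire curve.

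**Discussion:** The corresponding factor for random review is unbounded. The results are asymptotic and require no derivatives of the calibration curve or the score density.

**Conclusion:** One chart review can serve all operating points at a logarithmic cost, and this cost is unavoidable.

## BACKGROUND AND SIGNIFICANCE

A phenotyping algorithm (PA) assigns a score to every patient in an electronic health record system. Its accuracy must be measured against labels from chart review, and only a few charts can be read. The threshold is often selected after the review, and different users select different thresholds. The same labels therefore have to support many points on the ROC curve.

Building on Gronsbell and Cai [1], Gao et al. [2] proposed ssROC, which imputes missing labels by kernel regression on the score. Their main theorem gives the influence function of the estimated curve and implies that its variance is at most that of supervised ROC analysis (supROC). It assumes that the labeled charts are a random sample, and the authors leave other sampling schemes open. Later work treats prediction-powered classifier evaluation [3], isotonic recalibration [4] and covariate shift [5]. In those analyses the labeled sample is given.

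For a single parameter, the best choice of labels is well understood. It is Neyman allocation [6], which has been developed for semi-supervised evaluation [7] and active inference [8] and can be learned from a pilot [9]. Armstrong [10] showed that sequential designs cannot improve on the optimized efficiency bound. Li and Simchi-Levi [11] study vector targets in sequential experiments.

Work on several targets is closest to ours. Marchant and Rubinstein [12] minimize the total variance of a vector of performance measures, such as a discretized precision-recall curve. Wang, Wang and Miao [13] give a maximin two-phase design that improves every component of a finite-dimensional parameter. Shared sampling distributions are also studied in [14, 15], and comparing each variance with its own optimum is the standardized criterion of Dette [16]. Sabharwal and Sedghi [17] bound precision curves with logarithmically many annotations under a monotonicity condition, but do not address efficiency.

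To our knowledge, these results do not determine what is lost by using one review for a continuum of operating points. Averaging the optimal designs for $d$ points loses at most a factor of $d$, which says nothing about a curve. We find the exact worst-case loss.

## OBJECTIVE

Our objectives are to:

1. Extend the ssROC expansion from random labels to score-dependent, adaptively chosen labels (Theorem 1).
2. Replace the comparison with supROC by an optimality theorem over all sequential procedures based on the score (Theorem 2).
3. Find the exact cost of serving all operating points with one review (Theorems 3 and 4).

Theorems 3 and 4 are the main contribution. Theorem 2 carries the finite-dimensional ideas of [9, 10, 13] over to the ROC process.

## MATERIALS AND METHODS

### Data structure & notation

The pool contains $N$ records with observed scores $S_i$ and hidden binary labels $Y_i$. At most $n\ll N$ labels may be read. As in [2], the score may have been fitted on the pool, and the target is the ROC curve of its limit $S_0$. We assume that $S_0$ has a continuous distribution function $F$.

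We work with the rank $T=1-F(S_0)$, which is uniform on $[0,1]$ and small for high scores. Write
$$m(t)=P(Y=1\mid T=t),\qquad \sigma^2=m(1-m),\qquad \mu=\int m,\qquad \bar\sigma=\int\sigma .$$
We call $m$ the calibration curve. Integrals without limits are over $[0,1]$.

### ROC analysis

For $a:[0,1]\to[0,1]$ with $0<\int a<1$ and a false positive rate (FPR) $u$, let $t_u[a]$ be the smallest solution of $\int_0^t(1-a)=u\int(1-a)$. Set
$$\mathrm{ROC}_a(u)=\int_0^{t_u[a]}a\Big/\int a .$$
The true threshold rank and curve are $t_u=t_u[m]$ and $\mathrm{ROC}=\mathrm{ROC}_m$. Define
$$G_u(t)=\frac{\mathbf 1(t\le t_u)-q_u}{\mu\{1-m(t_u)\}},\qquad q_u=\{1-m(t_u)\}\,\mathrm{ROC}(u)+m(t_u)\,u. \tag{1}$$
Substituting $\mathrm{ROC}'(u)=(1-\mu)m(t_u)/[\mu\{1-m(t_u)\}]$ shows that $G_u$ is the weight $\mathcal G$ in Theorem 1 of [2]. Note that $q_u$ lies between $u$ and $\mathrm{ROC}(u)$.

### dsROC: Designed semi-supervised ROC analysis

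Sort the pool by decreasing score and divide it into $J=\lceil\sqrt n\rceil$ equal strata, with rank intervals $I_j=((j-1)/J,j/J]$. A *design* is a probability density $\pi$ on $[0,1]$ describing where labels are spent.

**Step 1.** Review a small pilot sample from each stratum and use it to estimate the desired design.

**Step 2.** Allocate the remaining labels according to this estimate, drawing $n_j$ records uniformly from stratum $j$.

**Step 3.** Let $\widehat m$ equal the mean of these $n_j$ labels on $I_j$, and report $\widehat{\mathrm{ROC}}=\mathrm{ROC}_{\widehat m}$.

Step 3 is the ssROC imputation with a histogram in place of the kernel. Supplementary Section S1 specifies the first two steps.

### Benchmarks and reported metrics

We show that the asymptotic variance of $\sqrt n\,\widehat{\mathrm{ROC}}(u)$ under design $\pi$ is
$$V(u;\pi)=\int G_u^2\,\sigma^2/\pi\qquad(0/0=0). \tag{2}$$
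The first benchmark is the ssROC variance $V_{ss}(u)=V(u;1)$. The second is the variance of the Neyman design $\pi\propto|G_u|\sigma$, which spends the whole budget on the single point $u$:
$$V^*(u)=\min_\pi V(u;\pi)=\Big(\int|G_u|\sigma\Big)^2. \tag{3}$$
For a set $U$ of FPRs and a benchmark $v$, we report
$$\rho(v)=\inf_\pi\sup_{u\in U}V(u;\pi)/v(u).$$
This is the factor by which the label budget must be multiplied to match $v$ throughout $U$.

## RESULTS

Formal statements and proofs are in Supplementary Section S2.

### Comparison with ssROC

A variance curve $v$ is attainable by some sequential procedure exactly when $\rho(v)\le1$, and dsROC then attains it (Theorem 2). We always have $\rho(V_{ss})\le1$. The inequality is strict whenever $m$ is strictly monotone, so one review then improves on ssROC at all points of $U$ (Corollary 1).

A gain is possible even for an uninformative score, where ssROC and supROC have equal variance [2]. In that case $t_u=q_u=u$ and $V_{ss}(u)/V^*(u)=1/\{4u(1-u)\}$. At an FPR of 10%, the optimal design has 36% of the ssROC variance.

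### Cost of one review for a range of operating points

Let $0<\varepsilon<1/2$, $\delta=1-2\varepsilon$ and $\alpha=\delta/\sqrt{1+\delta^2}$, and define
$$\kappa(\varepsilon)=\frac1\delta\left[\frac{\alpha}{1+\alpha}+\log\frac1{2\varepsilon(1+\alpha)}\right]. \tag{4}$$
One explicit design satisfies $V(u;\pi)\le\kappa(\varepsilon)V^*(u)$ wherever sensitivity and specificity lie in $[\varepsilon,1-\varepsilon]$. No procedure can guarantee a smaller constant (Theorem 3).

Random review has no such guarantee. If $\sigma$ vanishes outside a set of ranks of measure $d$, the Cauchy–Schwarz inequality gives $V_{ss}/V^*\ge1/d$.

| $\varepsilon$ | 0.10 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|
| dsROC, worst distribution: $\kappa(\varepsilon)$ | 1.89 | 2.43 | 3.87 | 6.11 |
| ssROC, uninformative score | 2.78 | 5.26 | 25.3 | 250 |
| ssROC, worst distribution | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

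**Table 1. Largest ratio of asymptotic variance to the single-point optimum $V^*(u)$.**

### Cost over the entire curve

The range need not be fixed in advance. Let $\bar q_u=\min(q_u,1-q_u)$, which is at least the smallest of the sensitivity, the specificity and their complements. Suppose a factor $\psi(\bar q_u)$ is acceptable at the point $u$. Under mild monotonicity conditions, one review achieves a constant multiple of this factor everywhere, for every distribution, if and only if
$$\int_0^{1/2}\frac{ds}{s\,\psi(s)}<\infty$$
(Theorem 4). For example, $\psi(s)=\frac12\{2+\log(1/(2s))\}^2$ is achievable, whereas no multiple of $\log(1/s)$ is.

## DISCUSSION

The improvement over ssROC comes from choosing the charts. With random labels, our estimator has the same limit as ssROC. The design that dominates ssROC generally differs from the design that achieves $\kappa(\varepsilon)$. By (2), their equal mixture meets both guarantees within a factor of two.

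There are three limitations. First, the lower bounds cover procedures that use scores and reviewed labels, and additional patient features could reduce the variance further. Second, the limits are taken with the distribution and the set of operating points fixed. Third, we report no empirical study. The pilot size and regularization were chosen for simple proofs and would need tuning for reviews of one or two hundred charts.

## CONCLUSION

We extended the ssROC theorem to designed chart review and identified the best variance curves that such a review can achieve. Estimating a range of operating points at once costs at most the factor $\kappa(\varepsilon)$ relative to optimizing for each separately, and this factor is exact.

## REFERENCE

1. Gronsbell J, Cai T. Semi-supervised approaches to efficient evaluation of model prediction performance. *J R Stat Soc B* 80 (2018).
2. Gao J, Bonzel C-L, Hong C, et al. ssROC: semi-supervised ROC analysis for reliable and streamlined evaluation of phenotyping algorithms. arXiv:2305.01709.
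3. Zou R, Witten D, Williamson B. Generalized prediction-powered inference, with application to binary classifier evaluation. arXiv:2602.10332.
4. van der Laan L, van der Laan M. Calibeating prediction-powered inference. arXiv:2604.21260.
5. Shi L, Liu M, Zhou D. Inferential evaluation of surrogate-derived models under covariate shift. arXiv:2608.15783.
6. Neyman J. On the two different aspects of the representative method. *J R Stat Soc* 97 (1934).
7. Gronsbell J, Liu M, Tian L, Cai T. Efficient estimation and evaluation of prediction rules in semi-supervised settings under stratified sampling. arXiv:2010.09443.
8. Zrnic T, Candès EJ. Active statistical inference. *ICML* (2024).
9. Hahn J, Hirano K, Karlan D. Adaptive experimental design using the propensity score. *J Bus Econ Stat* 29 (2011).
10. Armstrong TB. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
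11. Li J, Simchi-Levi D. Semiparametric efficiency in sequential experiments. arXiv:2606.31190.
12. Marchant NG, Rubinstein BIP. Needle in a haystack: label-efficient evaluation under extreme class imbalance. arXiv:2006.06963.
13. Wang R, Wang Q, Miao W. A maximin optimal approach for sampling designs in two-phase studies. arXiv:2312.10596.
14. Hait S. Target-aware sequential inference. arXiv:2609.37873.
15. Beh J, Morio J. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831.
16. Dette H. Designing experiments with respect to "standardized" optimality criteria. *J R Stat Soc B* 59 (1997).
17. Sabharwal A, Sedghi H. How good are my predictions? *UAI* (2017).
18. Hoeffding W. Probability inequalities for sums of bounded random variables. *J Am Stat Assoc* 58 (1963).
19. Ethier SN, Kurtz TG. *Markov Processes: Characterization and Convergence.* Wiley (1986).
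20. Kiefer J, Wolfowitz J. The equivalence of two extremum problems. *Can J Math* 12 (1960).
21. Gill RD, Levit BY. Applications of the van Trees inequality. *Bernoulli* 1 (1995).

---

# SUPPLEMENTARY MATERIALS

## S1 Implementation Details of dsROC

Draws within a stratum are made with replacement, and a record drawn twice is reviewed once. We take $N$ to be a multiple of $J$. Discarding fewer than $J$ records achieves this without affecting Assumption 1 below.

**Pilot.** Draw $\lceil n^{1/4}\rceil$ records per stratum, for a total of $n_0=o(n)$. Let $\tilde m$ be the step function of pilot means, and set
$$\tilde\sigma^2=\tilde m(1-\tilde m)+\tau,\qquad \tau=n^{-1/10}.$$
A tilde on any other quantity means that $(m,\sigma)$ is replaced by $(\tilde m,\tilde\sigma)$.

**Designs for a benchmark.** Let $v:U\to(0,\infty)$ be continuous. For a probability measure $\Lambda$ on $U$, put
$$W_\Lambda(t)=\int_U\frac{G_u(t)^2}{v(u)}\,d\Lambda(u),\qquad \Phi(\Lambda)=\int\sigma\sqrt{W_\Lambda},\qquad \pi_v=\frac{\sigma\sqrt{W_{\Lambda^*}}}{\Phi(\Lambda^*)},$$
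where $\Lambda^*$ maximizes $\Phi$. We require $v$ to be known or to have a uniformly consistent pilot estimate. The plug-in design $\tilde\pi_v$ maximizes the concave function $\tilde\Phi$ over measures on a finite grid that becomes dense in $U$.

**Rescaled designs.** Let $x(t)=\int_0^t\sigma/\bar\sigma$. For a probability density $f$ on $(0,1)$ that is continuous and bounded away from zero, put
$$\pi_f(t)=f(x(t))\,\sigma(t)/\bar\sigma,$$
with $\pi_f=0$ where $\sigma=0$. Its plug-in version is $\tilde\pi_f$.

**Allocation.** Given the plug-in design $\tilde\pi$, take
$$n_j=1+\Big\lfloor(n-n_0-J)\int_{I_j}\tilde\pi\Big\rfloor .$$
At most $n$ labels are used in total. If a plug-in quantity is undefined, use $\tilde\pi=1$. If $\widehat m$ is identically 0 or 1, report any curve. Both events have probability tending to zero.

## S2 Theoretical Properties of dsROC

Let $Y_{(i)}$ be the label of the record with the $i$th highest score, and put
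$$A_N(t)=\int_0^tY_{(\lceil Ns\rceil)}\,ds,\qquad A(t)=\int_0^tm .$$
To obtain local uniformity, we let the true calibration curve be any sequence $m_n$ with $\|m_n-m\|_\infty\le M/\sqrt n$ for a fixed $M$. Write $A^{(n)}(t)=\int_0^tm_n$. The usual case is $m_n=m$.

**Assumption 1 (Semi-supervised setting).** $n/N\to0$ and $\|A_N-A^{(n)}\|_\infty=o_p(n^{-1/2})$.

**Remark 1.** Let
$$e_N=\max_y\sup_c\Big|N^{-1}\sum_i\mathbf 1(S_i>c,Y_i=y)-P(S_0>c,Y=y)\Big|.$$
Then $\|A_N-A^{(n)}\|_\infty\le3e_N$. Indeed, at each threshold the flagged fractions differ by at most $2e_N$, the flagged case fractions differ by at most $e_N$, and both functions are 1-Lipschitz.

For a fixed score and independent records, $e_N=O_p(N^{-1/2})$ uniformly over distributions. The same rate holds for the fitted scores $S_\theta$ of [2] when the sets $\{S_\theta>c\}$ form a Donsker class and $P(S_\theta>c,Y=y)$ is Lipschitz in $\theta$, uniformly in $c$. Assumption 1 itself requires no model for the score.

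**Assumption 2 (ROC analysis).** $U\subset(0,1)$ is compact and $\bar\sigma>0$. For each $u\in U$, the function $m$ is continuous at $t_u$, $m(t_u)<1$, and $0<\mathrm{ROC}(u)<1$.

Elsewhere $m$ need only be measurable. Let $p_j$ be the fraction of cases in stratum $j$ of the pool, and let $\pi_n=Jn_j/n$ on $I_j$.

**Assumption 3 (Allocation).** The $n_j$ are determined before the draws of Step 2. In probability, $\min_jn_j\to\infty$ and $\pi_n\to\pi$ in $L^1$ for a fixed design $\pi$. For some $c>0$, with probability tending to one, $\pi_n\ge c\sqrt{p_j(1-p_j)}$ on every $I_j$. Sampling without replacement is allowed if $\max_jJn_j/N\to0$ in probability.

**Theorem 1.** *Under Assumptions 1–3, uniformly in $u\in U$,*
$$\sqrt n\{\widehat{\mathrm{ROC}}(u)-\mathrm{ROC}_{m_n}(u)\}=n^{-1/2}\sum_i\frac{G_u(j_i/J)}{\pi_n(j_i/J)}\,(Y_i-p_{j_i})+o_p(1),$$
*where $i$ runs over the draws of Step 2 and $j_i$ is the stratum of draw $i$. This process converges weakly in $\ell^\infty(U)$ to a centered Gaussian process with covariance $\int G_uG_{u'}\sigma^2/\pi$.*

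*Under Assumptions 1 and 2, Assumption 3 holds for random labeling with $\pi=1$, and for dsROC with $\pi=\pi_v$ or $\pi=\pi_f$.*

The case $\pi=1$ gives the ssROC limit of [2].

For the next theorem, records are independent and the score is fixed, with a known continuous distribution. A *procedure* sees all scores, reads $n$ labels one at a time, and returns an estimate $\check R$ of the curve. Each choice may depend on the scores, earlier labels and external randomization. Its local risk is
$$\mathcal R_n(M)=\sup_{\|m'-m\|_\infty\le M/\sqrt n}\ \sup_{u\in U}E_{m'}\min\left\{M,\ \frac{n\{\check R(u)-\mathrm{ROC}_{m'}(u)\}^2}{v(u)}\right\},$$
where $m'$ takes values in $[0,1]$.

**Theorem 2.** *Let Assumption 2 hold, let $n/N\to0$, and let $v:U\to(0,\infty)$ be continuous.*

*(a) $\rho(v)=\max_\Lambda\Phi(\Lambda)^2$, and $\pi_v$ attains the infimum defining $\rho(v)$.*

*(b) Every sequence of procedures satisfies $\lim_{M\to\infty}\liminf_n\mathcal R_n(M)\ge\rho(v)$.*

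*(c) dsROC with design $\pi_v$ satisfies $\limsup_n\mathcal R_n(M)\le\rho(v)$ for every $M$.*

Taking $U=\{u\}$ shows that $V^*(u)$ is the optimal variance at $u$ among all procedures.

**Corollary 1.** *For $v=V_{ss}$, dsROC has $V(u;\pi_v)\le\rho(V_{ss})V_{ss}(u)$ throughout $U$, with $\rho(V_{ss})\le1$. Moreover, $\rho(V_{ss})=1$ if and only if $\sigma^2W_\Lambda=1$ almost everywhere for some $\Lambda$. In particular, $\rho(V_{ss})<1$ if $m$ is strictly monotone.*

*Proof.* For this benchmark, $\int\sigma^2W_\Lambda=1$ for every $\Lambda$. By Cauchy–Schwarz, $\Phi(\Lambda)\le1$, with equality exactly when $\sigma^2W_\Lambda=1$ almost everywhere. Each $W_\Lambda$ is constant on $(0,\min_Ut_u)$, so equality forces $m(1-m)$ to be almost everywhere constant there. A strictly monotone $m$ cannot satisfy this. ∎

With $\delta$, $\alpha$ and $\kappa$ as in (4), write $\bar x=\min(x,1-x)$ and define
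$$y(x)=\varepsilon+\delta\bar x,\qquad y_1=\varepsilon(1+\alpha),\qquad f_\varepsilon(x)=\frac1{2\kappa(\varepsilon)\max\{y(x),y_1\}} .$$
Call $(m,U)$ *$\varepsilon$-interior* if it satisfies Assumption 2 and $u,\mathrm{ROC}(u)\in[\varepsilon,1-\varepsilon]$ for all $u\in U$.

**Theorem 3.** *Let $0<\varepsilon<1/2$.*

*(a) $f_\varepsilon$ is a probability density. For every $\varepsilon$-interior pair,*
$$V(u;\pi_{f_\varepsilon})\le\kappa(\varepsilon)V^*(u)\quad\text{for all }u\in U .$$

*(b) The supremum of $\rho(V^*)$ over $\varepsilon$-interior pairs equals $\kappa(\varepsilon)$.*

*(c) If $m$ is also required to be nonincreasing, so that the ROC curve is concave, the supremum is still $\log(1/\varepsilon)-O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

By Theorem 1, dsROC achieves (a) without knowing $m$. By Theorem 2(b), parts (b) and (c) are lower bounds for all procedures.

**Theorem 4.** *Let $\psi:(0,1/2]\to(0,\infty)$ be nonincreasing, with $s\psi(s)$ nondecreasing. Put $\mathcal I=\int_0^{1/2}ds/\{s\psi(s)\}$ and $v_\psi(u)=\psi(\bar q_u)V^*(u)$.*

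*(a) If $\mathcal I<\infty$, the density $f(x)=1/\{2\mathcal I\,\bar x\,\psi(\bar x)\}$ satisfies $V(u;\pi_f)\le\mathcal I\,v_\psi(u)$ on $U$ for every pair satisfying Assumption 2.*

*(b) If $\rho(v_\psi)\le1$ for every such pair with $m$ nonincreasing, then*
$$\int_0^{\gamma/2}\frac{ds}{s\psi(s)}\le(1+\gamma)^2\quad\text{for all }\gamma\in(0,1].$$

Thus $\mathcal I\le1$ is sufficient for attaining $v_\psi$, and $\mathcal I\le4$ is necessary. The design in (a) does not depend on $U$.

### S2.1 Proof of Theorem 1

> **Key Steps**
>
> **Step 1.** Linearize the ROC curve in the integrated calibration curve.
>
> **Step 2.** Prove weak convergence of the integrated imputations.
>
> **Step 3.** Verify Assumption 3.

By Assumption 2, $t-A(t)$ is strictly increasing near each $t_u$. Hence $u\mapsto t_u$ is continuous on $U$, and $\mathcal T=\{t_u:u\in U\}$ is a compact subset of $(0,1)$. By compactness, $1-m(t_u)$, $q_u$ and $1-q_u$ are bounded away from zero, and
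$$\omega(d):=\sup\{|m(s)-m(t)|:t\in\mathcal T,\ |s-t|\le d\}\to0\quad\text{as }d\to0 .$$
In particular, $|G_u|$ lies between two positive constants, and $u\mapsto G_u$ is continuous into $L^1$.

#### Step 1: Linearization

**Lemma 1.** *Let $a_n:[0,1]\to[0,1]$ and $\Delta_n(t)=\sqrt n\int_0^t(a_n-m)$. Suppose that $\|\Delta_n\|_\infty=O(1)$ and that, for each $L$,*
$$\sup\{|\Delta_n(s)-\Delta_n(t_u)|:u\in U,\ |s-t_u|\le L/\sqrt n\}\to0 .$$
*Then, uniformly in $u\in U$,*
$$\sqrt n\{\mathrm{ROC}_{a_n}(u)-\mathrm{ROC}(u)\}=\frac{\Delta_n(t_u)-q_u\Delta_n(1)}{\mu\{1-m(t_u)\}}+o(1).$$
*The same statement holds with all orders taken in probability.*

*Proof.* Let $B_n(t)=\int_0^t(1-a_n)$. Uniformly in $u$ and $|z|\le L$,
$$\sqrt n\{B_n(t_u+z/\sqrt n)-uB_n(1)\}=\{1-m(t_u)\}z-\Delta_n(t_u)+u\Delta_n(1)+o(1).$$
For large $L$, this is negative at $z=-L$ and positive at $z=L$. Since $B_n$ is nondecreasing, $t_u[a_n]$ lies between these points, and therefore
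$$\sqrt n(t_u[a_n]-t_u)=\frac{\Delta_n(t_u)-u\Delta_n(1)}{1-m(t_u)}+o(1).$$
With $\mu_n=\int a_n=\mu+\Delta_n(1)/\sqrt n$, we have $\mathrm{ROC}_{a_n}(u)=\{t_u[a_n]-u(1-\mu_n)\}/\mu_n$. Expanding this ratio gives
$$\sqrt n\{\mathrm{ROC}_{a_n}(u)-\mathrm{ROC}(u)\}=\mu^{-1}\big[\sqrt n(t_u[a_n]-t_u)+\{u-\mathrm{ROC}(u)\}\Delta_n(1)\big]+o(1).$$
The definition of $q_u$ completes the proof. The stochastic version follows by the same argument on events of probability close to one. ∎

#### Step 2: Weak convergence

Let $\bar m_j=J\int_{I_j}m$. Assumption 1 gives
$$\max_j|p_j-\bar m_j|\le2J\|A_N-A^{(n)}\|_\infty+M/\sqrt n=o_p(1). \tag{S1}$$
Averaging over the strata is an $L^1$ contraction and converges to the identity on $L^1$. Thus the step function $p$ with values $p_j$ converges to $m$ in $L^1$ in probability.

Put $k_n=p(1-p)/\pi_n$. With probability tending to one, $k_n\le\sqrt{p(1-p)}/c$. Consequently $k_n$ is bounded and tends to zero in measure on $\{\sigma=0\}$. Passing to the limit in Assumption 3 gives $\pi\ge c\sigma$, so $k_n\to\sigma^2/\pi$ in measure on $\{\sigma>0\}$. Hence $k_n\to\sigma^2/\pi$ in $L^1$ in probability.

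Condition on the pool, the pilot and the $n_j$. The variables $\xi_j=\sqrt n(\widehat m_j-p_j)/J$ are independent and centered, with variances $\int_{I_j}k_n$. Each is a sum of $n_j$ independent centered terms bounded by $1/n_j$. Therefore
$$\sum_jE\xi_j^4\le\frac{3\|k_n\|_\infty^2}{J}+\frac{\|k_n\|_\infty}{\min_jn_j^2}=o_p(1).$$
Without replacement, the variances change by a factor tending uniformly to one, and the fourth moments do not increase [18, Theorem 4].

We use the following case of the functional central limit theorem [19, Theorem 7.1.4]. Suppose an array of independent centered variables has fourth moments with sum tending to zero, and cumulative variances converging to a continuous function $\Gamma$. Then its partial-sum process converges to $\mathbb B\circ\Gamma$, where $\mathbb B$ is Brownian motion.

Let $X_n$ be the piecewise linear process with $X_n(j/J)=\sum_{l\le j}\xi_l$. Applying the theorem along almost surely convergent subsequences gives
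$$X_n\Rightarrow\mathbb B\circ\Gamma\quad\text{in }C[0,1],\qquad\Gamma(t)=\int_0^t\sigma^2/\pi,$$
conditionally in probability and hence unconditionally.

Let $\mathcal L$ denote linear interpolation at the points $j/J$. Then $\int_0^t\widehat m=\mathcal LA_N(t)+X_n(t)/\sqrt n$. Since $A^{(n)}-A$ is $(M/\sqrt n)$-Lipschitz, Assumption 1 yields
$$\sqrt n\int_0^t(\widehat m-m)=X_n(t)+\sqrt n(\mathcal LA-A)(t)+\sqrt n(A^{(n)}-A)(t)+o_p(1)$$
uniformly in $t$. The second term is bounded by one and vanishes at $t=1$. Within $L/\sqrt n$ of $\mathcal T$, it is at most $2\omega(L/\sqrt n+1/J)$ in absolute value. The third term is $M$-Lipschitz.

Lemma 1 therefore applies to both $\widehat m$ and $m_n$. Subtracting the two expansions gives
$$\sqrt n\{\widehat{\mathrm{ROC}}(u)-\mathrm{ROC}_{m_n}(u)\}=\frac{X_n(t_u)-q_uX_n(1)}{\mu\{1-m(t_u)\}}+o_p(1).$$
This proves the Gaussian limit. The leading term differs from $\sum_jG_u(j/J)\xi_j$ by $O(\max_j|\xi_j|)=o_p(1)$, which proves the stated expansion.

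#### Step 3: The allocations

Under random labeling, the counts satisfy $\max_j|Jn_j/n-1|=o_p(1)$ by the Chernoff bound. Given the counts, the strata are sampled independently without replacement. Assumption 3 follows with $\pi=1$.

For dsROC, Hoeffding's inequality gives
$$P\big(\max_j|\tilde m_j-p_j|>\tau\big)\le2J\exp(-2n^{1/20})\to0 .$$
Thus $\tilde\sigma^2\ge p(1-p)$ with probability tending to one. By (S1), $\tilde m\to m$ and $\tilde\sigma\to\sigma$ in $L^1$. Here and below, convergence is in probability.

It suffices to show that $\tilde\pi\to\pi$ in $L^1$ and that $\tilde\pi\ge c\tilde\sigma$ with probability tending to one. The allocation rule then gives $\pi_n\to\pi$ in $L^1$, $\pi_n\ge c\tilde\sigma/2$, and $\min_jn_j\ge c\,n\sqrt\tau/(2J)\to\infty$.

*Rescaled designs.* The lower bound follows from $\inf f>0$. Also $\tilde x\to x$ uniformly, and $0<x(t)<1$ for almost every $t$ with $\sigma(t)>0$. Hence $\tilde\pi_f\to\pi_f$ in measure on $\{\pi_f>0\}$. Both are densities, so Scheffé's lemma gives $L^1$ convergence.

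*Benchmark designs.* Since $\int_0^t\tilde m\to A(t)$ uniformly, $t_u[\tilde m]\to t_u$ uniformly on $U$. By (S1) and $\omega(d)\to0$, also $\tilde m(t_u[\tilde m])\to m(t_u)$ uniformly. Thus $\sup_u\|\tilde G_u-G_u\|_1\to0$, and $|\tilde G_u|$ lies between two positive constants with probability tending to one. In particular, the plug-in estimates of $V_{ss}$ and $V^*$ are uniformly consistent.

It follows that $\sup_\Lambda\|\tilde W_\Lambda-W_\Lambda\|_1\to0$ and $\sup_\Lambda|\tilde\Phi(\Lambda)-\Phi(\Lambda)|\to0$. Since $u\mapsto G_u^2/v(u)$ is continuous into $L^1$, the function $\Phi$ is weakly continuous and has a maximizer $\Lambda^*$. The fitted measure $\tilde\Lambda$ therefore satisfies $\Phi(\tilde\Lambda)\to\Phi(\Lambda^*)$.

The square root is strongly concave on compact subsets of $(0,\infty)$. So, for some $c'>0$,
$$\Phi(\Lambda^*)\ge\Phi\Big(\frac{\tilde\Lambda+\Lambda^*}2\Big)\ge\frac{\Phi(\tilde\Lambda)+\Phi(\Lambda^*)}2+c'\int\sigma\,(W_{\tilde\Lambda}-W_{\Lambda^*})^2 .$$
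The last integral must tend to zero, which gives $\tilde\pi_v\to\pi_v$ in $L^1$. The bounds on $|\tilde G_u|$ give $\tilde\pi_v\ge c\tilde\sigma$. ∎

### S2.2 Proof of Theorem 2

#### Step 1: Duality

This is the equivalence argument of optimal design [20]. For any $\pi$ and $\Lambda$, Cauchy–Schwarz gives
$$\sup_u\frac{V(u;\pi)}{v(u)}\ge\int\frac{\sigma^2W_\Lambda}{\pi}\ge\Phi(\Lambda)^2 .$$
The derivative of $\Phi$ at $\Lambda^*$ towards the point mass at $u$ is nonpositive. That is,
$$\int\frac{\sigma G_u^2}{v(u)\sqrt{W_{\Lambda^*}}}\le\Phi(\Lambda^*).$$
Multiplying by $\Phi(\Lambda^*)$ gives $V(u;\pi_v)/v(u)\le\Phi(\Lambda^*)^2$. This proves (a).

Theorem 1 holds along every sequence $m_n$, and the truncated losses are uniformly bounded and Lipschitz on $\ell^\infty(U)$. Together with Remark 1, this proves (c).

#### Step 2: Lower bound

We use the van Trees argument [21]. As in [10], the perturbation is chosen so that the information is bounded regardless of which charts are read.

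Fix $\eta>0$ and a measure $\Lambda$ with masses $\lambda_1,\dots,\lambda_d$ at $u_1,\dots,u_d$. Put
$$h_l=\sqrt{\lambda_l/v(u_l)}\,G_{u_l},\qquad g_l=\frac{h_l\,\sigma\,\mathbf 1(\sigma>\eta)}{\sqrt{W_\Lambda}},\qquad m_\theta=m+n^{-1/2}\sum_l\theta_lg_l,$$
for $\theta\in[-H,H]^d$. Then $\sum_lh_l^2=W_\Lambda$ and $\sum_lg_l^2=\sigma^2\mathbf 1(\sigma>\eta)$. For large $n$, $m_\theta$ takes values in $[0,1]$, and $m_\theta(1-m_\theta)/\sigma^2\to1$ uniformly on $\{\sigma>\eta\}$.

Rereading a label gives no information, so assume that $n$ distinct records are read. Let $T_i$ and $Y_i$ be their ranks and labels in order of review. Given all PA scores and the randomization, the likelihood is $\prod_im_\theta(T_i)^{Y_i}\{1-m_\theta(T_i)\}^{1-Y_i}$. Its logarithmic derivative in $\theta_l$ is the martingale sum
$$n^{-1/2}\sum_{i:\,\sigma(T_i)>\eta}\frac{g_l(T_i)\{Y_i-m_\theta(T_i)\}}{m_\theta(T_i)\{1-m_\theta(T_i)\}} .$$
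Summing second moments over $l$ shows that the Fisher information has trace at most $1+o(1)$. This holds uniformly over $\theta$ and over procedures.

By Lemma 1, uniformly in $\theta$,
$$\sqrt{n\lambda_l/v(u_l)}\,\{\mathrm{ROC}_{m_\theta}(u_l)-\mathrm{ROC}(u_l)\}=\ell_l(\theta)+o(1),\qquad\ell_l(\theta)=\sum_r\theta_r\int h_lg_r .$$
These linear functions satisfy
$$\sum_l\frac{\partial\ell_l}{\partial\theta_l}=\int_{\{\sigma>\eta\}}\sigma\sqrt{W_\Lambda}=:\Phi_\eta .$$

Give $\theta$ the product of squared-cosine priors on $[-H,H]$. This prior vanishes on the boundary, and its information has trace at most $10d/H^2$. Let $Z$ be the $\theta$-gradient of the log joint density of $\theta$ and the data. For any bounded statistic $\check\ell$, integration by parts gives $E\langle\check\ell-\ell(\theta),Z\rangle=\Phi_\eta$. Hence, by Cauchy–Schwarz,
$$E\|\check\ell-\ell(\theta)\|^2\ge\frac{\Phi_\eta^2}{1+10d/H^2+o(1)}. \tag{S2}$$

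The targets $\sqrt{n/v(u_l)}\{\mathrm{ROC}_{m_\theta}(u_l)-\mathrm{ROC}(u_l)\}$ lie in a fixed interval $[-b,b]$. Clip $\sqrt{n/v(u_l)}\{\check R(u_l)-\mathrm{ROC}(u_l)\}$ to this interval, and multiply by $\sqrt{\lambda_l}$ to obtain $\check\ell_l$. Clipping does not increase the error and leaves a squared error of at most $4b^2$. For $M\ge\max(4b^2,H\sqrt d)$, we therefore have
$$\mathcal R_n(M)\ge E\|\check\ell-\ell(\theta)\|^2-o(1).$$
Apply (S2), and let $n\to\infty$, $M\to\infty$, $H\to\infty$ and $\eta\to0$, in that order. The resulting lower bound is $\Phi(\Lambda)^2$. Finitely supported measures are weakly dense, so (b) follows from (a). ∎

### S2.3 Proofs of Theorems 3 and 4

> **Key Steps**
>
> **Step 1.** Remove the distribution from the design problem by a change of scale.
>
> **Step 2.** Solve the rescaled problem, which gives both upper bounds.
>
> **Step 3.** Construct a distribution and a measure $\Lambda$ that certify the exact constant.
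>
> **Step 4.** Prove the lower bounds for concave curves.

#### Step 1: Change of scale

Put $D(x,q)=(1-q)x+q(1-x)$ and $x_u=x(t_u)$. Substituting $dx=\sigma\,dt/\bar\sigma$ in (2) and (3) gives
$$\frac{V(u;\pi_f)}{V^*(u)}=\frac{(1-q_u)^2\int_0^{x_u}1/f+q_u^2\int_{x_u}^11/f}{D(x_u,q_u)^2}. \tag{S3}$$
The distribution now enters only through the pair $(x_u,q_u)$.

#### Step 2: Upper bounds

Since $\alpha<\delta$, we have $\varepsilon<y_1<1/2$. Define
$$x_1=\frac{y_1-\varepsilon}{\delta}\in(0,1/2),\qquad\beta=1-\alpha^2=\frac1{1+\delta^2},\qquad K(x)=2\int_0^x\max\{y(s),y_1\}\,ds .$$
Direct integration gives
$$\int\frac{dx}{2\max\{y(x),y_1\}}=\frac1\delta\Big(\frac{y_1-\varepsilon}{y_1}+\log\frac1{2y_1}\Big)=\kappa(\varepsilon). \tag{S4}$$
Thus $f_\varepsilon$ is a density, and $1/f_\varepsilon=\kappa(\varepsilon)K'$.

**Lemma 2.** *For all $x\in[0,1]$ and $q\in[\varepsilon,1-\varepsilon]$,*
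$$Q(x,q):=(1-q)^2K(x)+q^2\{K(1)-K(x)\}\le D(x,q)^2 .$$
*Equality holds for $q=\varepsilon$ and $x\in[x_1,1/2]$, and at the images of these points under $(x,q)\mapsto(1-x,1-q)$.*

*Proof.* We have $2\varepsilon y_1-y_1^2=\varepsilon^2\beta$. For $x\le1/2$, integration therefore gives
$$\delta K(x)+\varepsilon^2\beta=y(x)^2-\{y_1-y(x)\}_+^2. \tag{S5}$$
At $x=1/2$, this reads $\delta K(1/2)=1/4-\varepsilon^2\beta=\delta\beta/2$. By symmetry, $K(1)=\beta$.

Since $(1-\varepsilon)^2-\varepsilon^2=\delta$, we obtain $Q(x,\varepsilon)=\delta K(x)+\varepsilon^2\beta$. Also $D(x,\varepsilon)=\varepsilon+\delta x$. Thus (S5) proves the inequality and the equality cases for $q=\varepsilon$ and $x\le1/2$.

For $x\ge1/2$, the derivative of $Q(x,\varepsilon)$ is at most $\delta$, while that of $D(x,\varepsilon)^2$ is at least $\delta$. The inequality therefore persists. Reflection gives the case $q=1-\varepsilon$.

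Finally, $\sqrt{Q(x,q)}$ is the Euclidean norm of an affine function of $q$, so it is convex in $q$. Since $D(x,q)$ is affine in $q$, the two endpoint cases imply the rest. ∎

For an $\varepsilon$-interior pair, (1) gives $q_u\in[\varepsilon,1-\varepsilon]$. Lemma 2 and (S3) now prove Theorem 3(a).

For Theorem 4(a), note that $f$ is a continuous density on $(0,1)$ that is bounded away from zero. Fix $u$ and take $\varepsilon=\bar q_u$. Lemma 2 also holds when $\varepsilon=1/2$, since then $K(x)=x$ and both sides equal $1/4$. The two monotonicity conditions on $\psi$ give
$$\bar x\,\psi(\bar x)\le\psi(\varepsilon)\max(\bar x,\varepsilon)\le\psi(\varepsilon)\,y(x).$$
Hence $1/f\le\mathcal I\,\psi(\varepsilon)K'$. By (S3) and Lemma 2, $V(u;\pi_f)/V^*(u)\le\mathcal I\,\psi(\bar q_u)$, as claimed.

#### Step 3: Sharpness of $\kappa(\varepsilon)$

Let $\nu$ be the measure on $[x_1,1/2]$ with density $2/y(z)^3$ and an additional atom of mass $8\alpha/\{\delta(1+\alpha)\}$ at $1/2$. For $x<1/2$, integration gives
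$$\delta\,\nu([x,1/2])=\max\{y(x),y_1\}^{-2}-\frac{4(1-\alpha)}{1+\alpha}.$$
Setting $x=0$ shows that its total mass is $|\nu|=2\beta/y_1^2$. Consequently, $2\varepsilon^2|\nu|=4(1-\alpha)/(1+\alpha)$.

Define a measure $\Lambda_0$ on pairs $(z,q)$ by placing $y(z)^2\nu(dz)$ on the line $q=\varepsilon$ and adding its image under $(z,q)\mapsto(1-z,1-q)$. Put
$$w_0(x)=\int\frac{\{\mathbf 1(x\le z)-q\}^2}{D(z,q)^2}\,d\Lambda_0(z,q).$$
For $x<1/2$, the line $q=\varepsilon$ contributes $\delta\,\nu([x,1/2])+\varepsilon^2|\nu|$, and its image contributes $\varepsilon^2|\nu|$. By this and symmetry,
$$w_0(x)=\max\{y(x),y_1\}^{-2}\quad\text{for almost every }x .$$
By (S4), $\int\sqrt{w_0}=2\kappa(\varepsilon)$. Equality holds in Lemma 2 on the support of $\Lambda_0$, so its total mass is
$$|\Lambda_0|=\int\frac{Q}{D^2}\,d\Lambda_0=\int w_0K'=4\kappa(\varepsilon).$$
Therefore
$$\Big(\int\sqrt{w_0/|\Lambda_0|}\Big)^2=\kappa(\varepsilon). \tag{S6}$$

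It remains to realize $\Lambda_0$ by operating points of a ROC curve. For $0<\eta<1/2-x_1$, set
$$m(t)=\begin{cases}1,&0\le t\le\varepsilon/2,\\0,&\varepsilon/2<t\le\varepsilon,\\1-\eta,&\varepsilon<t<1/2,\end{cases}$$
and extend it by $m(1-t)=1-m(t)$. Then $\mu=1/2$, and $x(t)=(t-\varepsilon)/\delta$ on $[\varepsilon,1-\varepsilon]$. At a threshold $t\in(\varepsilon,1/2)$,
$$u=\varepsilon+2\eta(t-\varepsilon),\qquad\mathrm{ROC}(u)=\varepsilon+2(1-\eta)(t-\varepsilon),\qquad q_u=\varepsilon+4\eta(1-\eta)(t-\varepsilon).$$
The reflection $t\mapsto1-t$ sends $(u,\mathrm{ROC},q)$ to $(1-\mathrm{ROC},1-u,1-q)$.

Let $U$ consist of the FPRs whose thresholds satisfy $x(t)\in[x_1,1/2-\eta]\cup[1/2+\eta,1-x_1]$. The pair $(m,U)$ is $\varepsilon$-interior. Define a probability measure $\Lambda_\eta$ on $U$ from $\Lambda_0/|\Lambda_0|$ as follows. Send $(z,\varepsilon)$ to the operating point with $x_u=\min(z,1/2-\eta)$, and treat the reflected points symmetrically. For $v=V^*$, the change of scale gives
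$$\Phi(\Lambda_\eta)=\int_0^1\left[\int_U\frac{\{\mathbf 1(x\le x_u)-q_u\}^2}{D(x_u,q_u)^2}\,d\Lambda_\eta(u)\right]^{1/2}dx .$$
As $\eta\to0$, $q_u$ tends uniformly to $\varepsilon$ on the left part and to $1-\varepsilon$ on the right part. Since $D\ge\varepsilon$, the inner integral converges boundedly to $w_0(x)/|\Lambda_0|$ for almost every $x$. By (S6), $\Phi(\Lambda_\eta)^2\to\kappa(\varepsilon)$.

Theorem 2(a) gives $\rho(V^*)\ge\Phi(\Lambda_\eta)^2$. Together with Theorem 3(a), this proves Theorem 3(b).

#### Step 4: Concave curves

The next lemma is a form of Hardy's comparison for monotone weights.

**Lemma 3.** *Let $0<a<b$, and let $\varphi$ be positive, continuous and nondecreasing on $(0,b]$. If $\int_0^t1/\pi\le\int_0^t\varphi$ for all $t\in[a,b]$, then $\int_0^b\pi\ge\int_a^b1/\varphi$.*

*Proof.* Let $g(t)=1/\varphi(\max(t,a))$. On $[0,b]$, the function $g^2$ is a nonnegative mixture of indicators of intervals $[0,s]$ with $s\in[a,b]$. Hence
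$$\int_0^bg^2/\pi\le\int_0^bg^2\varphi\le\int_0^bg .$$
Integrating $\pi\ge2g-g^2/\pi$ gives $\int_0^b\pi\ge\int_0^bg\ge\int_a^b1/\varphi$. ∎

For $\eta\in(0,1/2]$, take $m=1-\eta$ on $[0,1/2]$ and $m=\eta$ on $(1/2,1]$. Put $\gamma=4\eta(1-\eta)$, which ranges over $(0,1]$. Here $\sigma$ is constant. A threshold $t<1/2$ has
$$u=2\eta t,\qquad\mathrm{ROC}(u)=2(1-\eta)t,\qquad q_u=\gamma t .$$
Since $D(t,\gamma t)\le(1-\gamma t)(1+\gamma)t$, every design satisfies
$$\frac{V(u;\pi)}{V^*(u)}\ge\frac{(1-\gamma t)^2\int_0^t1/\pi}{D(t,\gamma t)^2}\ge\frac{\int_0^t1/\pi}{(1+\gamma)^2t^2}.$$

Let $U$ correspond to the thresholds in $[a,b]\cup[1-b,1-a]$, where $0<a<b<1/2$. Suppose that $\rho(v_\psi)\le1$, and take the optimal design from Theorem 2(a). For $t\in[a,b]$,
$$\int_0^t1/\pi\le(1+\gamma)^2t^2\psi(\gamma t)\le\int_0^t2(1+\gamma)^2s\,\psi(\gamma s)\,ds .$$
The same bound holds for the reflected design $\pi(1-\cdot)$. Applying Lemma 3 at both ends and using $\int\pi=1$ gives
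$$\int_{\gamma a}^{\gamma b}\frac{ds}{s\psi(s)}\le(1+\gamma)^2. \tag{S7}$$
Letting $a\to0$ and $b\to1/2$ proves Theorem 4(b).

For Theorem 3(c), take $\eta>\varepsilon$ and $a=\varepsilon/(2\eta)$, so that the pair is $\varepsilon$-interior. Apply (S7) with the constant function $\psi\equiv\rho(V^*)$, and let $b\to1/2$. The supremum of $\rho(V^*)$ over nonincreasing $m$ is then at least
$$(1+4\eta)^{-2}\log(\eta/\varepsilon).$$
For small $\varepsilon$, the choice $\eta=1/\log(1/\varepsilon)$ makes this $\log(1/\varepsilon)-O(\log\log(1/\varepsilon))$. The upper bound is Theorem 3(a). ∎
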